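# How Much Independence Does the Barbour–Hall Lower Bound Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of independent Bernoulli random variables with parameters $p_i$ and mean $\lambda$ is at total variation distance of order $\varepsilon=\min\{1,1/\lambda\}\sum p_i^2$ from the Poisson distribution with that mean. We ask how much closer it can be when the summands are only $k$-wise independent. The first part shows that, for every $k\ge2$ and all parameters, the smallest distance is within absolute constant factors of $\kappa^2\sum p_i^2/(1+\kappa\lambda)$. Here $\kappa=\min\{1,k^2/R\}$, $R=L/\log(e+L/\lambda)$ and $L=\log(e/\varepsilon)$. The second part gives exact asymptotic constants for fixed $k$, when $R\to\infty$ and $\lambda/L$ tends to zero or infinity. It also shows that, if $\varepsilon\to0$ and $\lambda$ is bounded away from zero, the independent sum is asymptotically the closest one if and only if $k^2/R\to\infty$.

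## I. Introduction

The accuracy of the Poisson approximation is well understood for independent summands. Let $S$ be a sum of independent Bernoulli random variables with parameters $p_1,\dots,p_n$, and put $\lambda=\sum p_i$ and $\lambda_2=\sum p_i^2$. Barbour and Hall [1] used the Chen–Stein method to prove that

$$\frac1{32}\min\Big\{1,\frac1\lambda\Big\}\lambda_2\le d_{\rm TV}(P_S,{\rm Po}(\lambda))\le\min\Big\{1,\frac1\lambda\Big\}\lambda_2. \tag{1}$$

Deheuvels and Pfeifer [6] found the exact asymptotics of this distance. Sason [11] improved the constant in the lower bound, and derived from it lower bounds on the relative entropy and the Chernoff information. His entropy estimates allow dependent summands, but he stresses that his lower bounds rest on independence. This raises the question of how much independence they need.

Pairwise independence already forces the variance to equal $\lambda-\lambda_2$. Lower bounds on the total variation distance that use only a variance deficit, and lose logarithmic factors, appear in Barbour, Holst and Janson [2, Chapter 3]. Accordingly, no novelty is claimed for the order of our lower bound at $k=2$. For the relative entropy, Harremoës, Johnson and Kontoyiannis [8] showed that the variance deficit suffices, with no such loss.

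The literature on limited independence mainly asks how far a $k$-wise independent law can move the probability of a given event [3], [4], [7]. We borrow its duality with low-degree polynomials [3], [4]. The use of Chebyshev polynomials to obtain a square-root threshold goes back to Linial and Nisan [9]. Our reduction to polynomials in one variable is a variant of the symmetrization of Minsky and Papert [10].

The contributions of this paper are the following.

- The smallest distance from ${\rm Po}(\lambda)$ of a $k$-wise independent sum is determined up to absolute constants, for every $k\ge2$ and every vector of marginals (Theorem 1).
- For fixed $k$, its exact asymptotic value is found in a regime of large means and in a regime of small means (Theorem 2). In the first regime, the constant increases with $k$ only at $k=6,10,14,\dots$
- For means bounded away from zero and vanishing distances, we identify the amount of independence at which the independent sum becomes asymptotically the closest one (Theorem 3).

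Section II contains the non-asymptotic bounds, and Section III contains the exact asymptotics. In both sections, the statements and examples precede the proofs. Logarithms are natural.

## II. Bounds on the Total Variation Distance for Sums of $k$-wise Independent Bernoulli Random Variables

Fix $p\in[0,1]^n$ with $\lambda>0$, and let $Z\sim{\rm Po}(\lambda)$. Throughout,

$$\sigma=\max\{1,\sqrt\lambda\},\qquad \varepsilon=\frac{\lambda_2}{\sigma^2},\qquad L=\log\frac e\varepsilon,\qquad R=\frac{L}{\log(e+L/\lambda)}.$$

Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise. We write $A\asymp B$ for $cB\le A\le CB$, and $\Delta$ for the forward difference.

**Definition 1.** For $k\ge2$, let $\delta_k=\delta_k(p)$ be the minimum of $d_{\rm TV}(P_W,{\rm Po}(\lambda))$ over all sums $W=\sum_{i=1}^nX_i$ in which $X_i\sim{\rm Bern}(p_i)$ and any $k$ or fewer summands are independent.

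### A. Review of the Tools Used in the Analysis

*Poisson tails.* Let $I(m)=m\log(m/\lambda)-m+\lambda$. Chernoff's inequality bounds the tail of $Z$ beyond $m$, on either side of $\lambda$, by $e^{-I(m)}$. For $x\ge0$, and for $0\le x\le\lambda$ respectively,

$$\frac x2\log\Big(1+\frac x\lambda\Big)\le I(\lambda+x)\le x\log\Big(1+\frac x\lambda\Big),\qquad \frac{x^2}{2\lambda}\le I(\lambda-x)\le\frac{x^2}\lambda. \tag{2}$$

Also, $\mathbb E e^{a|Z-\lambda|/\sigma}$ is bounded in terms of $a$ alone.

*Polynomial inequalities* [5]. Let $G$ have degree at most $k$, with $|G|\le1$ on $[a,b]$. Markov's inequality states that $|G'|\le2k^2/(b-a)$ on $[a,b]$. Bernstein's lemma states that, for $z\in\mathbb C$,

$$|G(z)|\le e^{k\vartheta},\qquad\text{where }\vartheta\ge0,\quad \cosh\vartheta=\frac{|z-a|+|z-b|}{b-a}. \tag{3}$$

In particular, $|G|\le6^k$ at real points within distance $b-a$ of $[a,b]$. Since $\cosh\vartheta\ge1+\vartheta^2/2$, and $|A+z|\le A+{\rm Re}\,z+|z|^2/(2A)$ for $A>0$, it also follows that

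$$|G(x+z)|\le\exp\Big(\frac{k|z|}{\sqrt{(x-a)(b-x)}}\Big),\qquad a<x<b,\ z\in\mathbb C. \tag{4}$$

The Chebyshev polynomials are defined by $T_d(\cos\phi)=\cos d\phi$.

*The Charlier expansion* [12]. Write $\prod_i(1+p_iz)e^{-p_iz}=\sum_ja_jz^j$, so that $a_0=1$, $a_1=0$ and $a_2=-\lambda_2/2$. The inequality $|(1+z)e^{-z}|\le e^{|z|^2/2}$ and Cauchy's estimate give $|a_j|\le(e\lambda_2/j)^{j/2}$. Comparing generating functions shows that, for $f$ of polynomial growth,

$$\mathbb Ef(S)=\sum_{j\ge0}a_j\,\mathbb E\Delta^jf(Z). \tag{5}$$

Let $\Psi_f(m)=\mathbb Ef(Z_m)$, where $Z_m\sim{\rm Po}(m)$. Then

$$\Psi_f^{(j)}(m)=\mathbb E\Delta^jf(Z_m)=m^{-j}\,\mathbb E[f(Z_m)C_j(Z_m)],$$

where the monic Charlier polynomial $C_j$ has second moment $j!\,m^j$. Hence, for $|f|\le1$, $m\ge\lambda$ and $j\ge1$,

$$|\Psi_f^{(j)}(m)|\le\min\{2^j,\sqrt{j!/m^j}\}\le(2\sqrt j/\sigma)^j. \tag{6}$$

The $j$th term of (5) is therefore at most $(4e\varepsilon)^{j/2}$ in absolute value. Consequently, for $|f|\le1$,

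$$\Big|\mathbb Ef(S)-\mathbb Ef(Z)+\frac{\lambda_2}2\Psi_f''(\lambda)\Big|\le C\varepsilon^{3/2}. \tag{7}$$

(For $\varepsilon>1/20$, this holds because the left-hand side is bounded.)

### B. New Upper and Lower Bounds

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $n$, every $p\in[0,1]^n$ with $\lambda>0$, and every $k\ge2$,*

$$c\,\frac{\kappa^2\lambda_2}{1+\kappa\lambda}\le\delta_k(p)\le C\,\frac{\kappa^2\lambda_2}{1+\kappa\lambda},\qquad \kappa=\min\Big\{1,\frac{k^2}R\Big\}.$$

**Remark 1.** By (1), this is also the order of the distance between ${\rm Po}(\kappa\lambda)$ and an *independent* sum with parameters $\kappa p_i$. Relaxing full independence to $k$-wise independence is thus worth as much as thinning by the factor $\kappa$.

Put $\beta=\kappa^2/(1+\kappa\lambda)$. Then

$$\kappa^2/2\le\beta\sigma^2\le\kappa, \tag{8}$$

which gives the answer to the question in the title.

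**Corollary 1.** *On any family of pairs $(p,k)$ with $\lambda>0$ and $k\ge2$, the lower bound in (1) holds for all $k$-wise independent sums, with some positive constant in place of $1/32$, if and only if $k^2/R$ is bounded away from zero.*

**Remark 2.** The upper bound in Theorem 1 asserts that some $k$-wise independent sum is this close to ${\rm Po}(\lambda)$. Its existence is proved by duality. We do not compute $c$ and $C$.

### C. Applications of the New Bounds

**Example 1 (large mean).** Let $p_i=\theta$ for all $i$, with $n\theta\ge\log(e/\theta)$. Then

$$\delta_k\asymp\theta\min\Big\{1,\frac{k^2}{\log(e/\theta)}\Big\}.$$

The required independence is of order $\sqrt{\log(e/\theta)}$, however large $n$ is.

**Example 2 (fixed mean).** Let $p_i=1/n$, with $n$ large. Then

$$\delta_k\asymp\frac1n\min\Big\{1,\ k^4\Big(\frac{\log\log n}{\log n}\Big)^2\Big\}.$$

The required independence is of order $\sqrt{\log n/\log\log n}$.

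**Example 3 (relative entropy).** By [8, Theorem 3], a non-negative integer-valued $W$ with mean $\lambda$ and variance $v\le\lambda$ satisfies $D(P_W\|{\rm Po}(\lambda))\ge\frac14(1-v/\lambda)^2$. For $\lambda\ge1$, every pairwise independent sum therefore has relative entropy at least $\varepsilon^2/4$. Pinsker's inequality, combined with the best possible total variation bound, gives only $2\delta_k^2\le C\kappa^2\varepsilon^2$. So this route to the relative entropy necessarily loses an unbounded factor as $k^2/R\to0$.

### D. Proofs of the New Bounds

We first record the relevant scales. Put

$$w_0=R+\sqrt{\lambda R},\qquad \gamma=\lambda_2\sigma^2/\lambda^2.$$

**Lemma 1.** *We have $1/2\le R\le L$ and $\varepsilon\le\gamma\le e^{3-R}$. Moreover,*

$$w_0\log(1+w_0/\lambda)\asymp L,\qquad w_0\min\{w_0,\lambda\}\asymp\lambda R,\qquad c\sqrt R\,\sigma\le w_0\le CR\sigma,$$

*and, for $K\ge1$,*

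$$\mathbb P(|Z-\lambda|>Kw_0)\le2e^{-cKL}. \tag{9}$$

*Proof.* Since $\varepsilon\le\min\{1,\lambda^2\}$, we have $L\ge1$ and $e+L/\lambda\le e+Le^{L/2}\le e^{2L}$. This gives the bounds on $R$.

If $\lambda\ge1$, then $\gamma=\varepsilon=e^{1-L}$. If $\lambda<1$, then $\varepsilon\le\gamma\le1$ and $L=1+\log(1/\gamma)+2\log(1/\lambda)$. Since $\log(e+L/\lambda)\ge\max\{1,\log(1/\lambda)\}$, we get $R\le3+\log(1/\gamma)$.

Put $t=L/\lambda$ and $y=R/\lambda=t/\log(e+t)$. The positive continuous function $(y+\sqrt y)\log(1+y+\sqrt y)/t$ tends to $1$ both as $t\to0$ and as $t\to\infty$. This proves the first comparison. The other two are immediate, and (9) follows from (2). ∎

#### 1) The lower bound

**Proposition 1.** *Fix $B\ge1$ and $\eta\in(0,1)$. Let $g$ be a real polynomial of degree at most $k$, with $g\le1$ on the non-negative integers. Suppose that $|g(\lambda+z)|\le Be^{s|z|}$ on $\mathbb C$, where $0<s\le B/\sigma$. Then, with $C=C(B,\eta)$,*

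$$\delta_k\ge-\frac{\lambda_2}2\mathbb E\Delta^2g(Z)-C(\lambda_2s^2)^{3/2}-C\,\mathbb P(g(Z)<0)^{1-\eta}, \tag{10}$$

$$\delta_k\ge-\frac{\lambda_2}2g''(\lambda)-C\lambda_2\sigma s^3-C\,\mathbb P(g(Z)<0)^{1-\eta}. \tag{11}$$

*Proof.* Every $k$-wise independent sum satisfies $\mathbb Eg(W)=\mathbb Eg(S)$. The positive part $g_+$ takes values in $[0,1]$ on the non-negative integers, so

$$d_{\rm TV}(P_W,{\rm Po}(\lambda))\ge\mathbb Eg_+(W)-\mathbb Eg_+(Z)\ge\mathbb Eg(S)-\mathbb Eg(Z)-\mathbb Eg_-(Z).$$

Hölder's inequality bounds $\mathbb Eg_-(Z)$ by $C\,\mathbb P(g(Z)<0)^{1-\eta}$.

Cauchy's estimate with radius $j/s$ gives $|g^{(j)}(\lambda+z)|\le B(es)^je^{s|z|}$. Since $\Delta^jg(x)$ is an average of $g^{(j)}$ over $[x,x+j]$,

$$|\mathbb E\Delta^jg(Z)|\le C(Cs)^j,\qquad |\mathbb E\Delta^2g(Z)-g''(\lambda)|\le C\sigma s^3.$$

The first estimate, (5) and $\lambda_2s^2\le B^2$ give (10). The second estimate and $\lambda_2\le\sigma^2$ then give (11). ∎

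To prove the lower bound in Theorem 1, let $d$ be the largest odd integer not exceeding $\min\{k/2,1+\sqrt R\}$. Then $d^2\asymp\kappa R$. Let $w=Kw_0$, where $K$ is a large absolute constant, and let $\nu=\min\{1,\lambda/w\}$. The constants below do not depend on $K$.

Let $\phi$ be the smallest number of the form $(2j-1)\pi/(2d)$ that is at least $\frac\pi2\sqrt\nu$. As $d$ is odd, $\phi\le\pi/2$. Hence

$$\sin\phi\asymp\sqrt\nu+1/d,\qquad 1-\cos\phi\ge4\phi^2/\pi^2\ge\nu.$$

Define

$$q(x)=T_d\Big(\cos\phi-\frac{x-\lambda}w\Big),\qquad s=\frac d{w\sin\phi}.$$

Then $q(\lambda)=0$ and $|q'(\lambda)|=s$. Also, $|q|\le1$ on $[\lambda-w(1-\cos\phi),\lambda+w(1+\cos\phi)]$, and this interval contains every $x\ge0$ with $|x-\lambda|\le w$. By (4), $|q(\lambda+z)|\le e^{s|z|}$.

Next,

$$s^{-2}\asymp\frac{w\min\{w,\lambda\}}{d^2}+\frac{w^2}{d^4}.$$

For $K=1$, Lemma 1 shows that the right-hand side is of order $\lambda/\kappa+1/\kappa^2=1/\beta$. Passing to a general $K$ multiplies each term by a factor in $[K,K^2]$. Therefore

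$$c\beta/K^2\le s^2\le C\beta/K,$$

and (8) gives $\sigma s\le C/\sqrt K$.

Apply (11) to $g=1-q^2$, with $B=2$, $\eta=1/2$, and $2s$ in place of $s$. By (9),

$$\delta_k\ge\lambda_2s^2\big(1-C/\sqrt K\big)-Ce^{-cKL}.$$

Since $\kappa\ge1/L$, (8) gives $\lambda_2s^2\ge ce^{-L}/(KL)^2$. A sufficiently large $K$ therefore yields $\delta_k\ge\lambda_2s^2/2$ for every $L\ge1$. This proves the lower bound. ∎

#### 2) A family of product measures

The marginals are unequal, so we cannot symmetrize by permutations. We average over a family of product measures instead. Assume from now on that $R$ exceeds a large absolute constant, and let

$$U=\{m\ge0:\ |m-\lambda|\le R^2\sigma\}.$$

For $m\in U$, put $t=(m-\lambda)/\lambda$. By Lemma 1,

$$|t|\sqrt{\lambda_2}\le R^2\sqrt\gamma\le R^{-3}. \tag{12}$$

Write $\bar p_i=1-p_i$. Let $\mu_m$ be the product probability measure on $\{0,1\}^n$ whose $i$th coordinate equals $1$ with probability $p_i(1+t\bar p_i)$, and $0$ with probability $\bar p_i(1-tp_i)$. Then $\mu_\lambda$ is the law of the independent summands, and

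$$\mu_m\le e^\lambda\mu_\lambda\qquad\text{for }m\le\lambda. \tag{13}$$

**Lemma 2.** *Let $m'\in U$ with $m'\ge\lambda/2$, and let $m$ lie between $\lambda$ and $m'$. Then, pointwise,*

$$\mu_m\le e^{1+I(m')}\mu_\lambda+e^{1-(\sqrt{m'}-\sqrt m)^2}\mu_{m'}.$$

*Proof.* Let $t,t'$ correspond to $m,m'$, and let $|x|=\sum x_i$. We have $\mu_m(x)=e^{\ell_x(t)}\mu_\lambda(x)$, where

$$\ell_x(t)=\sum_{x_i=1}\log(1+t\bar p_i)+\sum_{x_i=0}\log(1-tp_i)=|x|\log(1+t)-\lambda t+u_x(t)-v_x(t),$$

$$u_x(t)=\sum_{x_i=1}\Big[\log\Big(1-\frac{tp_i}{1+t}\Big)+tp_i\Big],\qquad v_x(t)=-\sum_{x_i=0}\big[\log(1-tp_i)+tp_i\big].$$

By (12), $0\le v_x(t)\le t^2\lambda_2\le1$. The $i$th summand of $u_x$ has derivative $p_i[1-(1+t)^{-1}(1+t\bar p_i)^{-1}]$, which has the sign of $t$. Using also $\log(1-y)\le-y$ and the Cauchy–Schwarz inequality, we obtain

$$0\le u_x(t)\le u_x(t')\le\frac{t'^2}{1+t'}\sqrt{|x|\lambda_2}. \tag{14}$$

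Suppose first that $(|x|-m')(m'-\lambda)\ge0$. Then

$$\ell_x(t')-\ell_x(t)\ge m'\log\frac{m'}m-m'+m-1\ge(\sqrt{m'}-\sqrt m)^2-1,$$

so the second term of the claimed bound suffices.

In the remaining case, either $m'>\lambda$ and $|x|<m'$, or $m'<\lambda$ and $|x|>m'$. In the latter situation, changing a $1$ to a $0$ does not decrease $\ell_x(t)$. So, to bound $\ell_x(t)$, we may assume there that $m'<|x|\le m'+1$. In both situations,

$$|x|\log(1+t)-\lambda t\le m'\log(1+t)-\lambda t\le I(m').$$

Since $m'\in U$ and $m'\ge\lambda/2$,

$$\frac{|t'|}{1+t'}\sqrt{m'+1}=\frac{|m'-\lambda|}{m'}\sqrt{m'+1}\le3R^2.$$

Now (12) and (14) give $u_x(t)\le1$. Hence $\ell_x(t)\le1+I(m')$, and the first term suffices. ∎

#### 3) Reduction to a polynomial in one variable

**Proposition 2.** *For each $\eta\in(0,1/2]$, there are $c,C,R_0>0$, depending only on $\eta$, with the following property. Let $R\ge R_0$, $k^2\le R/\eta$, $\eta w_0\le w\le w_0/\eta$ and $w'=(1+\eta)w$. Assume that*

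- *(A) $I(\lambda+w')\le(1-\eta)L$;*
- *(B) either $\lambda\le L/2$, or both $w'\le\lambda/2$ and $I(\lambda-w')\le(1-\eta)L$.*

*Then there are a function $f$ with values in $[0,1]$ and a real polynomial $G$ of degree at most $k$ such that*

$$G\le1\ \text{ on }U,\qquad G\ge-e^{-cR}\ \text{ on }J=[(\lambda-w)_+,\lambda+w], \tag{15}$$

$$|G-\Psi_f|\le e^{-cR}\ \text{ on }[\lambda,\lambda+\sigma], \tag{16}$$

$$|G''(\lambda)|\le C\min\{k^4/R^2,\ k^2/(\lambda R)\}, \tag{17}$$

$$\delta_k\le\mathbb Ef(S)-\mathbb Ef(Z)\le-\frac{\lambda_2}2G''(\lambda)+\varepsilon e^{-cR}. \tag{18}$$

*Proof.* **Duality.** The total variation distance is the maximum of $\mathbb Ef(W)-\mathbb Ef(Z)$ over functions $f$ with values in $[0,1]$ that vanish beyond $n$. The $k$-wise independent laws form a polytope, defined by prescribing the expectations of the monomials of degree at most $k$. By the minimax theorem and linear programming duality, there are such an $f$ and a multilinear polynomial $g$ of degree at most $k$ with

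$$g(x)\le f(|x|)\ \text{ on }\{0,1\}^n,\qquad \delta_k=\mathbb E_{\mu_\lambda}g-\mathbb Ef(Z).$$

Put

$$G(m)=\mathbb E_{\mu_m}g,\qquad H(m)=\mathbb E_{\mu_m}[f(|x|)-g(x)].$$

The marginals of $\mu_m$ are affine in $m$, so $G$ is a polynomial of degree at most $k$. On $U$ we have $H\ge0$ and $0\le G+H\le1$. By (1),

$$0\le H(\lambda)=\mathbb Ef(S)-\mathbb Ef(Z)-\delta_k\le\varepsilon.$$

This proves the first inequalities in (15) and (18).

**The gap $H$ stays small on $J$.** Let $h=\max_JH$. Then $|G|\le1+h$ on $J$. Let $m'=\lambda+w'$, or let $m'=\lambda-w'$ under the second alternative in (B). For large $R$, these points lie in $U$, and (3) gives

$$H(m')\le1+|G(m')|\le1+6^k(1+h).$$

For $m\in J$ on the same side of $\lambda$ as $m'$,

$$(\sqrt{m'}-\sqrt m)^2\ge\frac{\eta^2w^2}{4(\lambda+w')}\ge cR,$$

because $w_0^2\ge R(\lambda+w_0)/2$. Integrate the non-negative function $f(|x|)-g(x)$ against the inequality of Lemma 2. If $m\le\lambda\le L/2$, use (13) instead. This gives

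$$h\le e^{1+(1-\eta)L}\varepsilon+e^{1-cR}\big(1+6^k(1+h)\big).$$

The first term equals $e^{2-\eta L}\le e^{2-\eta R}$. Since $k\le\sqrt{R/\eta}$, the term containing $h$ on the right can be absorbed for large $R$. Thus $h\le e^{-cR}$ with a smaller $c$, which proves (15).

**Comparison with Poisson averages.** For large $R$, we have $\sigma\le w/2$. Let $m\in[\lambda,\lambda+\sigma]$, so that $0\le t\le\sigma/\lambda$. The marginals of $\mu_m$ sum to $\tilde m=m-t\lambda_2\ge\lambda$, and their squares sum to at most $(1+t)^2\lambda_2\le2\lambda_2+2\gamma$. By (1) and (6),

$$|\mathbb E_{\mu_m}f(|x|)-\Psi_f(\tilde m)|\le4\gamma,\qquad |\Psi_f(\tilde m)-\Psi_f(m)|\le2t\lambda_2/\sigma\le2\gamma.$$

Hence $|G(m)-\Psi_f(m)|\le h+6\gamma$, and (16) follows from Lemma 1.

**Second derivatives.** By (15), $|G|\le1$ on $J$. The length of $J$ is at least $\eta R$. For $m\in[\lambda,\lambda+\sigma]$, the product of the distances from $m$ to the endpoints of $J$ is at least $\min\{\lambda,w\}w/2\ge c\lambda R$. Markov's inequality, and (4) with Cauchy's estimate, therefore give

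$$|G^{(j)}(m)|\le C\min\Big\{\frac{k^2}R,\frac k{\sqrt{\lambda R}}\Big\}^j\le C\sigma^{-j},\qquad j=2,3.$$

This includes (17). On $[\lambda,\lambda+\sigma]$, the function $F=G-\Psi_f$ thus satisfies $|F|\le\xi=e^{-cR}$ and $|F'''|\le C\sigma^{-3}$. A second difference with step $r=\xi^{1/3}\sigma/2$ yields

$$|F''(\lambda)|\le4\xi r^{-2}+Cr\sigma^{-3}\le C\xi^{1/3}\sigma^{-2}.$$

Together with (7) and $\varepsilon\le e^{3-R}$, this proves (18). ∎

#### 4) The upper bound

Take $w=\eta w_0$. By (2) and Lemma 1, $I(\lambda+w')\le C\eta L$ with an absolute $C$. If $\lambda>L/2$, then $w_0\le3\sqrt{\lambda L}\le5\lambda$. For $\eta\le1/20$, this gives $w'\le\lambda/2$ and $I(\lambda-w')\le36\eta^2L$. Thus (A) and (B) hold for every sufficiently small $\eta$, and we fix one.

If $R\ge R_0$ and $k^2\le R$, then (17) and (18) give

$$\delta_k\le C\lambda_2\min\{\kappa^2,\kappa/\lambda\}+\varepsilon e^{-cR}\le C\lambda_2\beta.$$

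The last step uses $e^{-cR}\le CR^{-2}\le C\kappa^2$ and (8). In all other cases $\kappa\ge c$, and (1) and (8) give $\delta_k\le\varepsilon\le C\lambda_2\beta$. This completes the proof of Theorem 1. ∎

## III. Exact Asymptotics of the Smallest Total Variation Distance

This section considers sequences of vectors $p$, of arbitrary lengths. All limits are taken along such a sequence.

### A. New Asymptotic Results

**Theorem 2.** *Fix $k\ge2$, and suppose that $R\to\infty$.*

*(a) If $\lambda/L\to\infty$, and $d$ is the largest odd integer not exceeding $k/2$, then*

$$\delta_k\sim\frac{d^2}2\cdot\frac{\lambda_2}{\lambda L}.$$

*(b) If $\lambda/L\to0$, and $d$ is the largest even integer not exceeding $k$, then*

$$\delta_k\sim\frac{d^2(d^2-1)}3\cdot\frac{\lambda_2}{R^2}.$$

**Theorem 3.** *Suppose that $\varepsilon\to0$ and that $\lambda$ is bounded away from zero. Let $k\ge2$ vary along the sequence. Then*

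$$\frac{\delta_k}{d_{\rm TV}(P_S,{\rm Po}(\lambda))}\to1\qquad\text{if and only if}\qquad\frac{k^2}R\to\infty.$$

### B. Applications of the Asymptotic Results

**Example 4.** Let $p_i=\theta\to0$, with $n\theta/\log(1/\theta)\to\infty$. For $k=2,3,4,5$, we have $\delta_k\sim\theta/(2\log(1/\theta))$. For $k=6,7,8,9$, the asymptotic value is nine times as large. The independent sum has distance asymptotic to $\theta/\sqrt{2\pi e}$ [6]. That expression is an asymptotic lower bound for all $k$-wise independent sums exactly when $k/\sqrt{\log(1/\theta)}\to\infty$.

**Example 5.** Let $p_i=\lambda/n$, with $\lambda$ fixed. Then $n(\log n/\log\log n)^2\,\delta_k$ tends to $4\lambda^2$ for $k=2,3$, and to $80\lambda^2$ for $k=4,5$.

### C. Proofs of the Asymptotic Results

#### 1) Proof of Theorem 2

The constants come from a one-sided form of Markov's inequality, proved by the classical interpolation argument.

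**Lemma 3.** *Let $1\le j\le d$, with $d-j$ even. Let $Q$ have degree at most $d+1$, with $Q\ge0$ on $[0,\infty)$ and $Q\le1$ on $[0,1]$. Then $Q^{(j)}(0)\le Q_d^{(j)}(0)$, where $Q_d(x)=\frac12(1+T_d(2x-1))$. The polynomial $Q_d$ satisfies the same constraints.*

*Proof.* Let $0=x_0<\dots<x_d=1$ be the extremal points of $Q_d$, with Lagrange basis $l_0,\dots,l_d$. Then

$$Q(x)=\sum_iQ(x_i)\,l_i(x)+\alpha\prod_i(x-x_i),$$

where $\alpha\ge0$ because $Q\ge0$ at $+\infty$. All nodes are non-negative and $d-j$ is even. So the $j$th derivative of the product at $0$ is non-positive, and $(-1)^{d-i}l_i^{(j)}(0)\ge0$. Hence $Q^{(j)}(0)$ is at most the sum of $l_i^{(j)}(0)$ over those $i$ with $d-i$ even. This sum is $Q_d^{(j)}(0)$. The last assertion holds because $|T_d|\le1$ on $[-1,1]$ and $T_d\ge1$ on $[1,\infty)$. ∎

In case (a), put $w_*=\sqrt{2\lambda L}$ and $\Omega=\mathbb R$. In case (b), put $w_*=R$ and $\Omega=[0,\infty)$. Let

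$$A=\max\{-\Gamma''(0):\ \deg\Gamma\le k,\ \ \Gamma\le1\text{ on }\Omega,\ \ \Gamma\ge0\text{ on }\Omega\cap[-1,1]\}.$$

In case (a), we may take $\Gamma$ even and write $1-\Gamma(y)=Q(y^2)$. Lemma 3 with $j=1$ gives $A=2Q_d'(0)=2d^2$. In case (b), take $Q=1-\Gamma$ and $j=2$, which gives $A=Q_d''(0)=\frac23d^2(d^2-1)$. It remains to prove that

$$\delta_k\sim\frac{A\lambda_2}{2w_*^2}. \tag{19}$$

In both cases, $w_*\asymp w_0$, so $w_*/\sigma\to\infty$ and $w_*/\sigma\le CR$. For fixed $a>0$:

- in case (a), $w_*/\lambda\to0$ and $I(\lambda\pm aw_*)\sim a^2L$;
- in case (b), $\lambda/w_*\to0$ and $I(\lambda+aw_*)\sim aL$, because $\log(R/\lambda)\sim\log(L/\lambda)$.

For the upper bound, fix $a\in(0,1)$ and put $w=aw_*$. Proposition 2 eventually applies, with $\eta$ depending on $a$. The polynomials $y\mapsto G(\lambda+wy)$ have bounded degree and are bounded on $[0,1]$, so they form a relatively compact family. By (15), each limit point satisfies the constraints defining $A$. The error term in (18) is $o(\lambda_2/w^2)$. Hence $\limsup\delta_kw^2/\lambda_2\le A/2$.

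For the lower bound, fix $a>1$, put $w=aw_*$, and let $\Gamma$ attain $A$. Take $g(x)=\Gamma((x-\lambda)/w)$ in case (a), and $g(x)=\Gamma(x/w)$ in case (b). Then

$$w^2g''(\lambda)\to-A,\qquad \mathbb P(g(Z)<0)\le e^{-(a-o(1))L}.$$

Apply (11) with $s=1/w$, with $B$ depending on $\Gamma$, and with $\eta$ such that $a(1-\eta)>1$. Both error terms are $o(\lambda_2/w^2)$. Hence $\liminf\delta_kw^2/\lambda_2\ge A/2$. Letting $a\to1$ in the two bounds proves (19). ∎

#### 2) Proof of Theorem 3

Here $R\to\infty$, and constants may depend on the lower bound for $\lambda$. Put

$$x_0=\lambda+\tfrac12,\qquad\rho=\sqrt{\lambda+\tfrac14}\asymp\sigma,\qquad Y=(Z-x_0)/\rho.$$

Since $C_2(Z)=\rho^2(Y^2-1)$,

$$-\frac{\lambda_2}2\mathbb E\Delta^2f(Z)=b\,\mathbb E[f(Z)(1-Y^2)],\qquad b=\frac{\lambda_2\rho^2}{2\lambda^2}\asymp\varepsilon. \tag{20}$$

Among functions with values in $[0,1]$, this is maximized by $f_*(x)=\mathbf 1\{|x-x_0|<\rho\}$. By (1) and (7),

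$$\varepsilon/32\le d_{\rm TV}(P_S,{\rm Po}(\lambda))=b\,\mathbb E(1-Y^2)_++o(\varepsilon). \tag{21}$$

**Sufficiency.** Let $k^2/R\to\infty$. Choose odd $d$ with $K=d/\sqrt R\to\infty$ and $d/k\to0$. Put $w=KR+2d\rho\ge Kw_0$, and note that $d^2\rho/w\to\infty$. Choose $\phi\in(0,\pi/2]$ with $\cos d\phi=0$ and $|\sin\phi-d\rho/w|\le\pi/d$. Then $\sin\phi\sim d\rho/w$ and $d\sin\phi\to\infty$.

The polynomial $q(x)=T_d(\cos\phi-(x-x_0)/w)$ satisfies $|q|\le1$ on

$$J'=[x_0-w(1-\cos\phi),\ x_0+w(1+\cos\phi)].$$

We have

$$w(1-\cos\phi)\ge cd^2\rho^2/w\ge cK\min\{\rho^2,\rho\sqrt R\}\ge cK\min\{x_0,w_0\}.$$

So (9) eventually gives $\mathbb P(Z\notin J')\le2e^{-cKL}$.

For bounded $y$, define $\phi_y\in(0,\pi)$ by $\cos\phi_y=\cos\phi-\rho y/w$. Since $\rho/w=o(\sin^2\phi)$, we have $d(\phi_y-\phi)=y(1+o(1))$, locally uniformly in $y$. With the appropriate sign, the polynomial $u(x)=\pm\rho\,q(x)/(x-x_0)$ therefore satisfies

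$$u(x_0+\rho y)-\frac{\sin y}y\to0.$$

This convergence is uniform on all of $J'$, because both terms are at most $1/|y|$ in absolute value there. By (4) and the maximum principle, $|u(\lambda+z)|\le Ce^{C|z|/\sigma}$.

Fix $\zeta>0$. The function $(\sin y)/y$ exceeds $\sin1$ for $|y|<1$, and is smaller than $\sin 1$ for $|y|>1$. By Weierstrass's theorem, there is a real polynomial $P$ with $|P|\le1$ on $[-2,2]$ such that $\Gamma=1-P^2$ satisfies

$$\Big|\Gamma\Big(\frac{\sin y}y\Big)-\mathbf 1\{|y|<1\}\Big|\,|1-y^2|\le\zeta(1+y^2),\qquad y\in\mathbb R.$$

The polynomial $g=\Gamma\circ u$ is at most $1$ on $\mathbb R$. Eventually it has degree at most $k$ and is non-negative on $J'$. It satisfies the hypotheses of Proposition 1 with $s=B/\sigma$ and $B$ depending on $\zeta$. In (20), the event $Z\notin J'$ contributes $o(\varepsilon)$, by the Cauchy–Schwarz inequality. Thus (10) gives

$$\delta_k\ge b\,\mathbb E(1-Y^2)_+-C\zeta\varepsilon-o(\varepsilon),$$

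with $C$ independent of $\zeta$. Since $\zeta$ is arbitrary and $\delta_k\le d_{\rm TV}(P_S,{\rm Po}(\lambda))$, (21) shows that the ratio tends to $1$.

**Necessity.** Suppose that the ratio tends to $1$ along a subsequence on which $k^2/R$ is bounded. We may assume that $\lambda\to\lambda_0\in(0,\infty]$. Apply Proposition 2 with $w=\eta w_0$ and a small $\eta$, as in Section II-D.4. By (7), (18), (20) and (21), the resulting $f$ satisfies

$$\mathbb E\big[\,|f(Z)-f_*(Z)|\,|1-Y^2|\,\big]\to0. \tag{22}$$

Suppose that $\lambda_0=\infty$. The central limit theorem and (22) give $\mathbb E|f(Z)-f_*(Z)|\to0$. For $y\in[0,1]$, the density of ${\rm Po}(\lambda+\sigma y)$ with respect to ${\rm Po}(\lambda)$ has second moment $e^{y^2}$. Hence, by (16),

$$G(\lambda+\sigma y)\to\Phi(1-y)-\Phi(-1-y),\qquad y\in[0,1],$$

where $\Phi$ is the standard normal distribution function. On the other hand, (4) and (15) give $|G(\lambda+\sigma z)|\le e^{C|z|}$. By Montel's theorem and analytic continuation, the limit is of exponential type. This is false, since its derivative is a non-zero multiple of $e^{-y^2/2}\sinh y$.

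Suppose that $\lambda_0<\infty$. Along a further subsequence, $f$ converges pointwise. By (22), its limit has finite support and is not identically zero. By (16), $G(m)\to e^{-m}Q(m)$ on an interval, for some non-zero polynomial $Q$. In this case $J=[0,\lambda+w]$ eventually, and its length is at least $\eta R$. Thus (3) gives $|G(z)|\le e^{C\sqrt{|z|}}$. By Montel's theorem and analytic continuation, $e^{-z}Q(z)$ obeys the same bound. This fails as $z\to-\infty$, and the proof is complete. ∎
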